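\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cco}{\overline{\operatorname{co}}\,}

\title{On distributed event-triggered control\\ beyond the small-gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study interconnected nonlinear systems in which each subsystem decides from its own state when to transmit. The plant is locally Lipschitz in the state, and the feedback is locally bounded and continuous at the origin. We consider local error thresholds that stay away from zero while time and the local state are bounded. Such thresholds can guarantee a global asymptotic stability estimate, for all errors they allow, if and only if the nominal loop is globally asymptotically stable and has no finite escape that is hidden from the subsystems whose errors cause it. In that case a decentralized event-triggered scheme is Zeno-free and uniformly globally asymptotically stabilizing. No small-gain condition, input-to-state stability (ISS) or forward completeness with respect to the errors is needed. For ISS subsystems, the ring is the only strongly connected graph on which nominal stability always suffices. A stronger condition on the hidden motions, together with local Lipschitz continuity and exponential stability at the origin, gives positive minimum inter-event times on bounded sets of initial states.
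\end{abstract}

\section{Introduction}
We consider a large-scale system whose controllers use the last broadcast states of the subsystems. Each subsystem chooses its broadcast times by looking at its own state only. We ask when this can be done so that global asymptotic stability is preserved and the broadcasts do not accumulate in finite time.

Event-triggered stabilization is usually based on robustness with respect to the sampling error \cite{tabuada,wang}. De Persis, Sailer and Wirth \cite{dsw} treat interconnections of input-to-state stable (ISS) subsystems under a small-gain condition of the type in \cite{drw}. They find local error bounds under which a Lyapunov function decreases \cite[Theorem~2]{dsw}. Their main theorem \cite[Theorem~3]{dsw} says that triggering on these bounds gives uniform global asymptotic stability, provided that no Zeno behavior occurs. Their two Zeno-free variations give practical stability, or require Lipschitz estimates and a hypothesis on difference quotients along the solution; see also \cite{dsw2}.

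Later work has dealt with the Zeno problem while keeping a global robustness hypothesis. Tallapragada and Chopra \cite{tc} assume ISS with Lipschitz gains and obtain semiglobal stability with a dwell time. Mazo and Cao \cite{mc} assume ISS and a growth condition on the gains, and obtain asymptotic stability by letting the controller send threshold updates to the sensors. Thresholds which decay in time are used in \cite{sdj} for consensus, in \cite{lj,zgb} under ISS hypotheses, and by Yu, Hao and Chen \cite{yhc} under integral ISS. A recent survey of the small-gain approach is \cite{jl}. Both ISS and integral ISS imply that bounded errors cannot cause a finite escape. A stabilizing feedback need not have this property, even for small errors, cf.\ \cite{freeman}.

In this paper the robustness hypothesis is replaced by a condition that is necessary and sufficient for local error bounds to exist. The idea is that a subsystem which has once seen its own state large should remember this and transmit more accurately from then on. Errors may then be capable of causing a finite escape, as long as the escape is noticed by a subsystem that is making an error. Under the regularity assumptions of Section~\ref{s.prelim} we prove the following.
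\begin{itemize}
\item Consider local error bounds that stay away from zero while time and the local state are bounded. Some such bounds guarantee a global stability estimate for all errors obeying them if and only if the nominal loop is globally asymptotically stable and no \emph{hidden motion} escapes in finite time (Theorem~\ref{t.main}). Triggering on these bounds is Zeno-free and uniformly globally asymptotically stabilizing (Theorem~\ref{t.etc}).
\item The hypotheses of \cite{dsw} imply this condition (Corollary~\ref{c.sg}). It also holds for loops in which arbitrarily small constant errors cause a finite escape (Example~\ref{e.ring}). Unlike \cite{dsw}, we need the feedback to be continuous at the origin. Without this there may be no stabilizing decentralized Zeno-free scheme (Example~\ref{e.disc}).
\item On a ring of ISS subsystems, nominal global asymptotic stability can replace the small-gain condition. On every other strongly connected graph this is false, whatever decentralized scheme is used (Theorem~\ref{t.ring}).
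\item Error bounds that do not depend on time can give practical stability with any prescribed accuracy if and only if the nominal loop is globally asymptotically stable and the hidden motions are uniformly ultimately bounded (Theorem~\ref{t.prac}). If the loop is also Lipschitz and exponentially stable near the origin, one scheme gives global stability and, on each bounded set of initial states, a positive minimum inter-event time (Theorem~\ref{t.exp}).
\end{itemize}
Several ingredients come from earlier work. The condition on hidden motions is a form of unboundedness observability \cite{as}. That forward complete stable systems tolerate inputs which decay fast enough is known from the theory of non-uniform in time ISS \cite{kt,kar}. Lyapunov stability under a decaying threshold is obtained in \cite{zgb} by combining a finite-horizon estimate with an asymptotic one, and we do the same. The timer in Theorem~\ref{t.exp} is that of \cite{tc}. What is new, to our knowledge, is the characterization and the argument by which subsystems that never listen to each other prevent a finite escape.

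Sections~\ref{s.prelim} and~\ref{s.trig} describe the systems and the triggering schemes. Hidden motions are introduced in Section~\ref{s.hidden}, and the main results are proved in Section~\ref{s.main}. They are applied to ISS subsystems in Section~\ref{s.iss} and illustrated in Section~\ref{s.ex}. Section~\ref{s.dwell} treats minimum inter-event times. Three technical proofs are given in the Appendix.

\medskip
\noindent{\bf Notation} $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\R_+=[0,\infty)$. The Euclidean norm is $\|\cdot\|$, and $|x|=\max_i\|x_i\|$ for a vector with blocks $x_i$. The closed convex hull is denoted by $\cco$. The classes $\K_\infty$ and $\KL$ are the usual ones. Without loss of generality, all $\beta\in\KL$ used as bounds satisfy $\beta(r,0)\ge r$.

\section{Preliminaries}\label{s.prelim}
Consider $N\ge2$ interconnected systems
\begin{equation}\label{sys}
\dot x_i=f_i(x,u_i),\qquad u_i=g_i(x+e),\qquad i\in\cN=\{1,\dots,N\},
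\end{equation}
with states $x_i\in\R^{n_i}$ and errors $e_i\in\R^{n_i}$. We write $f,g$ for the stacked maps and put $F(x,e)=f(x,g(x+e))$. The following \emph{standing assumptions} hold everywhere except in Example~\ref{e.disc}:
\begin{itemize}
\item $f$ is continuous, and locally Lipschitz in $x$ uniformly for $u$ in compact sets;
\item $g$ is locally bounded and continuous at $0$, and $f(0,g(0))=0$.
\end{itemize}
In particular, $F$ is bounded on bounded sets.

A \emph{trajectory} is a pair $(x,e)$ with $x$ locally absolutely continuous, $e$ measurable and $\dot x=F(x,e)$ almost everywhere. It is defined on an interval, possibly bounded, which contains its left endpoint $t_0\ge0$. Estimates are understood to hold on this interval, and $t_0=0$ unless stated otherwise.

Since $g$ may be discontinuous, we use the Krasovskii regularization. For $a\in\R_+^N$ let
\[
E(a,\delta)=\{e:\ \|e_i\|\le a_i+\delta\ \ \forall i\in\cN\},\qquad
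\cF_a(x)=\bigcap_{\delta>0}\cco F(x,E(a,\delta)).
\]
The \emph{nominal loop} is $\dot x\in\cF_0(x)$. If $g$ is continuous, then $\cF_a(x)$ is the convex hull of $F(x,E(a,0))$, and the nominal loop is simply $\dot x=f(x,g(x))$.

\begin{assumption}\label{a.nom}
The nominal loop is globally asymptotically stable: there is $\beta_0\in\KL$ such that all its solutions satisfy $|x(t)|\le\beta_0(|x(0)|,t)$.
\end{assumption}

The next lemma is a version of the equivalence of Hermes and Krasovskii solutions \cite{hajek}. It is proved in the Appendix.

\begin{lemma}\label{l.limit}
A function $x$ on $[0,T]$ solves $\dot x\in\cF_a(x)$ if and only if there are $\delta_k\to0$ and trajectories $(x^k,e^k)$ on $[0,T]$ such that $e^k(t)\in E(a,\delta_k)$ for all $t$ and $x^k\to x$ uniformly.
\end{lemma}

We obtain $\KL$ estimates from the following standard fact.

\begin{lemma}\label{l.kl}
Let $\omega:\R_+^2\to\R_+$ be nondecreasing in its first and nonincreasing in its second argument. Suppose that $\omega(r,0)\to0$ as $r\to0$, and that $\omega(r,\tau)\to0$ as $\tau\to\infty$ for each $r$. Then $\omega\le\beta$ for some $\beta\in\KL$.
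\end{lemma}
\begin{proof}
Take $\beta(r,\tau)=r\E^{-\tau}+\int_1^2\int_0^1\omega(pr,\max\{\tau-q,0\})\,dq\,dp$.
\end{proof}

\section{Event-triggered control}\label{s.trig}
As in \cite{dsw}, all systems broadcast at the initial time $t_0$, and broadcasts are received at once and without error. Let $\hat x_i(t)$ be the last value broadcast by system $i$ up to and including time $t$. The closed loop is
\begin{equation}\label{loop}
\dot x=f(x,g(\hat x)),\qquad e=\hat x-x,\qquad e(t_0)=0.
\end{equation}

\begin{definition}
A scheme for choosing the broadcast times is
\begin{description}
\item{(i)} \emph{decentralized} if the broadcasts of system $i$ in $[t_0,t]$ are determined by the restriction of $x_i$ to $[t_0,t]$;
\item{(ii)} \emph{Zeno-free} if for all $t_0$ and $x(t_0)$ the solution exists on $[t_0,\infty)$ and has finitely many broadcasts in each bounded interval;
\item{(iii)} \emph{stabilizing} if it is Zeno-free and the origin is uniformly globally asymptotically stable, that is, there is $\beta\in\KL$ such that $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for all solutions and all $t\ge t_0\ge0$.
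\end{description}
\end{definition}

Our schemes are given by triggering functions $T_i$. System $i$ broadcasts at the first time after its previous broadcast at which $T_i\ge0$. Each $T_i$ will be continuous between the broadcasts of system $i$ and negative right after them. Hence there is a unique maximal solution, constructed from one event to the next.

Each system stores the running maximum
\[
m_i(t)=\max_{t_0\le s\le t}\|x_i(s)\|.
\]
A \emph{threshold function} is a continuous nonincreasing map $\theta:\R_+\to(0,\infty)$. For any positive numbers $b_k$, $k\in\N_0$, there is a threshold function with $\theta(k)\le b_k$ for all $k$: interpolate the values $\min_{j\le k}b_j$ linearly. We study the local error bounds
\begin{equation}\label{bound}
\|e_i(t)\|\le\theta(t+m_i(t))\qquad\text{for all $t$ and all } i\in\cN.
\end{equation}

\begin{remark}\label{r.class}
The special form of \eqref{bound} is not restrictive. Let system $i$ use any bound $\Theta_i$ which stays away from zero while time and its own state are bounded. By this we mean that there are $b_k>0$ such that $\Theta_i\ge b_k$ whenever $t+m_i(t)\le k+1$. If $\theta(k)\le b_k$ for all $k$, then $\Theta_i\ge\theta(t+m_i(t))$. So whatever holds for all trajectories with $\|e_i\|\le\Theta_i$ also holds under \eqref{bound}. Constant thresholds, positive thresholds decaying in time, and their combinations with relative thresholds belong to this class. The bounds of \cite[Theorem~2]{dsw} do not. They vanish at $x_i=0$, which is what makes Zeno behavior possible there.
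\end{remark}

\section{Hidden motions of large-scale systems}\label{s.hidden}
A \emph{margin sequence} is a sequence $(\eps_k)_{k\in\N}$ of positive numbers. We put $\eps_\infty=0$. For $\ell\in\Lambda=(\N\cup\{\infty\})^N$ we write $\eps(\ell)=(\eps_{\ell_1},\dots,\eps_{\ell_N})$.

\begin{definition}
Fix a margin sequence and $\ell\in\Lambda$. An \emph{$\ell$-hidden motion} is a solution of $\dot x\in\cF_{\eps(\ell)}(x)$ such that $\|x_i(t)\|\le\ell_i$ for all $t$ and $i$. An \emph{$(\ell,\delta)$-trajectory} is a trajectory such that $e(t)\in E(\eps(\ell),\delta)$ and $\|x_i(t)\|\le\ell_i$ for all $t$ and $i$.
\end{definition}

Along a hidden motion, a system with $\ell_i<\infty$ sees a bounded state and makes a small error. A system with $\ell_i=\infty$ may have a large state, but makes no error. For $\ell=(\infty,\dots,\infty)$ the hidden motions are the nominal solutions. We use two conditions.
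\begin{description}
\item[(H1)] There is a margin sequence such that, for each $\ell\in\Lambda$, every $\ell$-hidden motion defined on a bounded interval $[0,T)$ is bounded.
\item[(H2)] There is a margin sequence such that, for each $\ell\in\Lambda$, there are $\beta_\ell\in\KL$ and $c_\ell\ge0$ with $|x(t)|\le\beta_\ell(|x(0)|,t)+c_\ell$ along all $\ell$-hidden motions.
\end{description}
Clearly (H2) implies (H1). Both are trivially satisfied for those $\ell$ which have no infinite entry. So nothing is required of the system when all errors act together.

\begin{remark}\label{r.fc}
Suppose that a radially unbounded $C^1$ function $W\ge0$ satisfies $\nabla W(x)F(x,e)\le W(x)+1$ whenever $|e|\le\bar e$, for some $\bar e>0$. Take $\eps_k=\bar e/2$. The inequality passes to the elements of $\cF_{\eps(\ell)}(x)$, so (H1) holds. This covers every loop with an ISS or integral ISS Lyapunov function in dissipative form.
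\end{remark}

The next two lemmas say that estimates for hidden motions survive small additional errors. Their proofs are compactness arguments of a familiar kind, cf.\ \cite[Chapters~6 and~7]{gst}, and are given in the Appendix.

\begin{lemma}\label{l.finite}
Fix a margin sequence as in {\rm(H1)}. For all $\ell\in\Lambda$ and $R,T>0$ there are $R'\ge R$ and $\delta>0$ such that every $(\ell,\delta)$-trajectory with $|x(0)|\le R$ satisfies $|x(t)|\le R'$ for $t\le T$.
\end{lemma}

\begin{lemma}\label{l.inf}
Fix a margin sequence and $\ell\in\Lambda$. Suppose that all $\ell$-hidden motions satisfy $|x(t)|\le\beta(|x(0)|,t)+c$, where $\beta\in\KL$ and $c\ge0$. For all $R,\nu>0$ there is $\delta>0$ such that every $(\ell,\delta)$-trajectory with $|x(0)|\le R$ satisfies $|x(t)|\le\beta(|x(0)|,t)+c+\nu$ for all $t$.
\end{lemma}

Under Assumption~\ref{a.nom}, Lemma~\ref{l.inf} with $\ell=(\infty,\dots,\infty)$ gives numbers $\Delta(R,\nu)>0$ such that for every trajectory
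\begin{equation}\label{nomrob}
|x(0)|\le R,\quad \sup_t|e(t)|\le\Delta(R,\nu)\quad\Longrightarrow\quad|x(t)|\le\beta_0(|x(0)|,t)+\nu .
\end{equation}

The following lemma is where the memory $m_i$ is used. It bounds the number of times a trajectory can pass from one $\ell$ to another. Let $\Lambda_k$ be the finite set $\{1,\dots,k,\infty\}^N$.

\begin{lemma}\label{l.phase}
Let $\theta$ be a threshold function with $\theta(j)\le\eps_{j+1}$ for all $j\in\N_0$. Consider a trajectory with $\|e_i(t)\|\le\theta(m_i(t))$ for all $t$ and $i$, and let $k\in\N$. Then its domain splits into at most $Nk+1$ consecutive intervals, called phases, each containing its left endpoint. On each phase it is an $(\ell,\theta(k))$-trajectory for some $\ell\in\Lambda_k$.
\end{lemma}
\begin{proof}
Put $\ell_i(t)=\lfloor m_i(t)\rfloor+1$ if $m_i(t)<k$, and $\ell_i(t)=\infty$ otherwise. This function is nondecreasing and right continuous, and it changes its value at most $k$ times. So $\ell(t)$ is constant on each of at most $Nk+1$ intervals of the stated kind. We always have $\|x_i\|\le m_i<\ell_i$. If $\ell_i<\infty$, then $\|e_i\|\le\theta(\ell_i-1)\le\eps_{\ell_i}$. If $\ell_i=\infty$, then $\|e_i\|\le\theta(k)$.
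\end{proof}

\section{Main results}\label{s.main}
We first determine when stability can be guaranteed by local error bounds. As in \cite[Theorem~2]{dsw}, the statement concerns all errors within the bounds.

\begin{theorem}\label{t.main}
Under the standing assumptions the following are equivalent.
\begin{description}
\item{(a)} Assumption~\ref{a.nom} and {\rm(H1)} hold.
\item{(b)} There are a threshold function $\theta$ and $\beta\in\KL$ such that every trajectory which starts at any $t_0\ge0$ and obeys \eqref{bound} satisfies
\begin{equation}\label{est}
|x(t)|\le\beta\Big(|x(t_0)|+\frac1{1+t_0},\ t-t_0\Big).
\end{equation}
\end{description}
\end{theorem}

The term $1/(1+t_0)$ accounts for the nonzero errors which \eqref{bound} allows at $x=0$. It disappears for the event-triggered loop in Theorem~\ref{t.etc}.

\begin{proof}
(a)$\Rightarrow$(b). Fix a margin sequence as in (H1), and let $k\in\N$. Put $r_0=k$. For $p=0,\dots,Nk$, apply Lemma~\ref{l.finite} with $R=r_p$ and $T=k$ to each $\ell\in\Lambda_k$, and let $r_{p+1}$ be the largest of the resulting radii $R'$. Let $R_k=r_{Nk+1}$, and let $\delta_k$ be the smallest of the finitely many numbers $\delta$ obtained. These constants do not depend on $\theta$. Now choose a threshold function with
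\[
\theta(k)\le\eps_{k+1}\quad(k\in\N_0),\qquad
\theta(k)\le\min\{\delta_k,\ \Delta(R_k,1/k)\}\quad(k\in\N).
\]

Consider a trajectory obeying \eqref{bound}. Let $k\in\N$ be any integer with $k\ge|x(t_0)|$, and put $s=\max\{t_0,k\}$. Lemma~\ref{l.phase} applies because $\theta(t+m_i)\le\theta(m_i)$. It splits the part of the domain in $[t_0,s]$ into at most $Nk+1$ phases, each of length at most $k$. On each of them we have an $(\ell,\delta_k)$-trajectory with $\ell\in\Lambda_k$. If $|x|\le r_p$ at the start of a phase, then $|x|\le r_{p+1}$ on that phase, and by continuity also at the start of the next one. By induction,
\begin{equation}\label{early}
|x(t)|\le R_k\qquad\text{for } t_0\le t\le s.
\end{equation}
For $t\ge s$ we have $|e(t)|\le\theta(k)\le\Delta(R_k,1/k)$. Hence \eqref{nomrob} gives
\begin{equation}\label{late}
|x(t)|\le\beta_0(|x(s)|,t-s)+1/k\qquad\text{for } t\ge s.
\end{equation}

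Let $\omega(r,\tau)$ be the supremum of $|x(t)|$ over all trajectories obeying \eqref{bound} with $|x(t_0)|+1/(1+t_0)\le r$ and all $t\ge t_0+\tau$, where $\sup\emptyset=0$. By \eqref{early} and \eqref{late} it is finite, and
\[
\omega(r,\tau)\le\beta_0(R_k,\tau-k)+1/k\qquad\text{whenever }\tau\ge k\ge r.
\]
Since $k$ can be arbitrarily large, $\omega(r,\tau)\to0$ as $\tau\to\infty$. If $r\le1/(k+1)$, then $t_0\ge k$, so $s=t_0$ and $\omega(r,0)\le\beta_0(r,0)+1/k$. Thus $\omega(r,0)\to0$ as $r\to0$. Lemma~\ref{l.kl} yields \eqref{est}.

(b)$\Rightarrow$(a). Let $x$ be a nominal solution on $[0,T]$ and let $t_0\ge0$. Shift the approximating trajectories of Lemma~\ref{l.limit} to $[t_0,t_0+T]$. They are uniformly bounded and their errors tend to zero uniformly, so all but finitely many obey \eqref{bound}. In the limit, $|x(t)|\le\beta(|x(0)|+1/(1+t_0),t)$. Letting $t_0\to\infty$ gives Assumption~\ref{a.nom}.

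For (H1) take $\eps_k=\theta(k+2)/2$. Let $x$ be an $\ell$-hidden motion on a bounded interval $[0,T)$. After discarding a compact initial piece and shifting time, we may assume $T\le1$. Fix $T'<T$ and approximate $x$ on $[0,T']$ by Lemma~\ref{l.limit}. If $\ell_i<\infty$, the approximations eventually have $m_i\le\ell_i+1$ and
\[
\|e_i\|\le2\eps_{\ell_i}=\theta(\ell_i+2)\le\theta(t+m_i).
\]
If $\ell_i=\infty$, their errors $e_i$ tend to zero uniformly while $m_i$ stays bounded. So all but finitely many obey \eqref{bound}, and $|x|\le\beta(|x(0)|+1,0)$ on $[0,T']$. This bound does not depend on $T'$.
\end{proof}

We now enforce \eqref{bound} by triggering.

\begin{theorem}\label{t.etc}
Let the standing assumptions, Assumption~\ref{a.nom} and {\rm(H1)} hold, and let $\theta$ be any threshold function as in Theorem~\ref{t.main}(b). Then the decentralized scheme
\begin{equation}\label{trig}
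T_i=\|e_i\|-\theta(t+m_i),\qquad i\in\cN,
\end{equation}
is Zeno-free, and the origin of \eqref{loop} is uniformly globally asymptotically stable.
\end{theorem}
\begin{proof}
The maximal solution obeys \eqref{bound}, hence \eqref{est}. So $|x|\le B:=\beta(|x(t_0)|+1,0)$ and $|e|\le\theta(0)$, and therefore $|\dot x|\le M$ for some $M>0$. Between two broadcasts of system $i$ we have $\dot e_i=-\dot x_i$. If the second one occurs at time $t$, then $\|e_i\|$ has grown from $0$ to at least $\theta(t+B)$, which takes time at least $\theta(t+B)/M$. So there are finitely many broadcasts in bounded intervals. As $x$ is bounded, the solution exists for all $t\ge t_0$.

Let $\omega(r,\tau)$ be the supremum of $|x(t)|$ over all solutions with $t_0\ge0$, $|x(t_0)|\le r$ and all $t\ge t_0+\tau$. Then $\omega(r,\tau)\le\beta(r+1,\tau)$. By Lemma~\ref{l.kl} it remains to show that $\omega(r,0)\to0$ as $r\to0$.

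Fix $k\in\N$, write $\xi=x(t_0)$, and let $y$ solve $\dot y=f(y,g(\xi))$, $y(0)=\xi$. For $|y|,|\xi|\le1$ we have $|\dot y|\le L|y|+|f(0,g(\xi))|$ with a constant $L$. The last term tends to zero with $\xi$, because $g$ is continuous at $0$. By Gronwall's inequality there is $r>0$ such that $|\xi|\le r$ implies
\[
|y|\le\min\{1/k,\ \theta(k+1)/3\}\qquad\text{on }[0,k].
\]
Let $|\xi|\le r$ and $s=\max\{t_0,k\}$. Up to the first broadcast after $t_0$ we have $x(t)=y(t-t_0)$. If $t\le k$, this gives $\|e_i(t)\|\le\frac23\theta(k+1)<\theta(t+m_i(t))$. So there is no broadcast in $(t_0,s]$, and $|x|\le1/k$ on $[t_0,s]$. The restriction of the solution to $[s,\infty)$ obeys \eqref{bound} with initial time $s$, since restarting $m_i$ can only decrease it. By \eqref{est}, $|x|\le\beta(2/k,0)$ on $[s,\infty)$. Hence $\omega(r,0)\le\beta(2/k,0)$, and $k$ was arbitrary.
\end{proof}

\begin{remark}
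The necessity in Theorem~\ref{t.main} refers to guarantees that hold for all errors within bounds of the class in Remark~\ref{r.class}. We do not claim that (H1) is necessary for every decentralized scheme, since a scheme could exploit the particular form of the sampling error or the speed of $x_i$. The negative results in Theorem~\ref{t.ring} and Examples~\ref{e.disc} and~\ref{e.rate} do apply to every decentralized scheme.
\end{remark}

\section{Interconnections of ISS systems}\label{s.iss}
We return to the setting of \cite{dsw}. The following is Assumption~1 of that paper, read with the customary regularity of $V_i$ and $\alpha_i$.

\begin{assumption}\label{a.iss}
For each $i\in\cN$ there are a $C^1$ function $V_i$, functions $\alpha_{i1},\alpha_{i2}\in\K_\infty$ and $\gamma_{ij},\eta_{ij}\in\K_\infty\cup\{0\}$ with $\gamma_{ii}=0$, a continuous positive definite $\alpha_i$, and a continuous nondecreasing $\mu_i:\R_+^{2N}\to\R_+$ such that $\alpha_{i1}(\|x_i\|)\le V_i(x_i)\le\alpha_{i2}(\|x_i\|)$ and
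\begin{multline*}
V_i(x_i)\ge\mu_i\big(\gamma_{i1}(V_1(x_1)),\dots,\gamma_{iN}(V_N(x_N)),\eta_{i1}(\|e_1\|),\dots,\eta_{iN}(\|e_N\|)\big)\\
\Longrightarrow\quad\nabla V_i(x_i)f_i(x,g_i(x+e))\le-\alpha_i(\|x_i\|).
\end{multline*}
\end{assumption}

For $\sigma_1,\dots,\sigma_N,\varphi\in\K_\infty$, row $i$ of the small-gain inequality is
\begin{equation}\label{row}
\mu_i\big(\gamma_{i1}(\sigma_1(r)),\dots,\gamma_{iN}(\sigma_N(r)),\eta_{i1}(\varphi(r)),\dots,\eta_{iN}(\varphi(r))\big)<\sigma_i(r).
\end{equation}
Assumption~2 of \cite{dsw} has functions $\varphi_{ij}$ in place of $\eta_{ij}\circ\varphi$, which are taken of class $\K_\infty$ when $\eta_{ij}\neq0$. It implies \eqref{row} for all $i\in\cN$ and $r>0$, with any $\varphi\in\K_\infty$ below the corresponding functions $\eta_{ij}^{-1}\circ\varphi_{ij}$. We apply the usual max-type Lyapunov function \cite{drw} to a subset of the rows.

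\begin{lemma}\label{l.rows}
Let Assumption~\ref{a.iss} hold. Let $\emptyset\ne D\subseteq\cN$ and $r_1>0$, and suppose that \eqref{row} holds for $i\in D$ and $r\ge r_1$. Put $U(x)=\max_{i\in D}\sigma_i^{-1}(V_i(x_i))$. For each $R\ge r_1$ there is $T$ with the following property. If a trajectory satisfies $U(x(0))\le R$ and
\[
|e(t)|\le\varphi(r_1),\qquad V_j(x_j(t))\le\sigma_j(r_1)\quad(j\notin D)\qquad\text{for all }t,
\]
then $U(x(t))\le R$ for all $t$, and $U(x(t))\le r_1$ for $t\ge T$.
\end{lemma}
\begin{proof}
Let $r\in[r_1,R]$. By continuity there are $0<r'<r<r''$ such that, for $i\in D$, the left side of \eqref{row} at $r''$ is less than $\sigma_i(r')$. Let $a>0$ be a lower bound for $\alpha_i(\|x_i\|)$ on the compact sets $\sigma_i(r')\le V_i(x_i)\le\sigma_i(r'')$, $i\in D$. By Assumption~\ref{a.iss}, $\frac{d}{dt}V_i\le-a$ at almost all times at which $U\le r''$ and $V_i\ge\sigma_i(r')$. So if $U(x(s))<r''$, then
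\[
V_i(x_i(t))\le\max\{\sigma_i(r'),\ V_i(x_i(s))-a(t-s)\},\qquad i\in D,\ t\ge s.
\]
Indeed, this holds up to the first time at which $U=r''$, and it shows that there is no such time.

It follows that the trajectory cannot leave $\{U\le r\}$. Moreover, at most $\max_i\sigma_i(r'')/a$ units of time after taking a value in $(r',r'')$, the function $U$ has left this interval for good. Finitely many such intervals cover $[r_1,R]$. Let $T$ be larger than the sum of the corresponding times. Then $U$ has entered $[0,r_1]$ by time $T$, and it stays there.
\end{proof}

\begin{corollary}\label{c.sg}
Let the standing assumptions and Assumption~\ref{a.iss} hold, together with one of the following.
\begin{description}
\item{(i)} There are $\sigma,\varphi$ such that \eqref{row} holds for all $i\in\cN$ and all $r>0$.
\item{(ii)} Assumption~\ref{a.nom} holds, and for each $p\in\cN$ there are $\sigma,\varphi$, which may depend on $p$, such that \eqref{row} holds for all $i\ne p$ and all large $r$.
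\end{description}
Then Assumption~\ref{a.nom} and {\rm(H2)} hold. In particular, \eqref{trig} is stabilizing for a suitable $\theta$.
\end{corollary}
\begin{proof}
Assume (i), and let $0<r_1\le R$. Apply Lemma~\ref{l.rows} with $D=\cN$ to the approximations from Lemma~\ref{l.limit}. It shows that nominal solutions with $U(x(0))<R$ satisfy $U\le R$ at all times and $U\le r_1$ after a time depending only on $r_1$ and $R$. By Lemma~\ref{l.kl}, Assumption~\ref{a.nom} holds. So (i) implies (ii).

Assume (ii) and take $\eps_k=1$ for all $k$. For $\ell=(\infty,\dots,\infty)$ the estimate in (H2) is Assumption~\ref{a.nom}. Otherwise pick $p$ with $\ell_p<\infty$ and put $D=\cN\setminus\{p\}$. Choose $r_1$ so large that the rows in $D$ hold for $r\ge r_1$, that $\varphi(r_1)\ge2$, and that $\sigma_p(r_1)\ge\alpha_{p2}(\ell_p+1)$. By Lemma~\ref{l.limit}, the conclusion of Lemma~\ref{l.rows} holds for the $\ell$-hidden motions with $U(x(0))<R$. Let $c_\ell=\max\{\ell_p,\max_i\alpha_{i1}^{-1}(\sigma_i(r_1))\}$. Then $\max\{|x(t)|-c_\ell,0\}$ is bounded and vanishes after a finite time, uniformly for bounded initial states. It vanishes identically if $U(x(0))<r_1$. Lemma~\ref{l.kl} provides $\beta_\ell$.
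\end{proof}

Under our standing assumptions, case (i) gives the conclusion of \cite[Theorem~3]{dsw} for the scheme \eqref{trig}, with no hypothesis on Zeno behavior. In case (ii), small gains are required only after a node has been removed, and only for large signals. On a ring this is no requirement at all.

Let $G$ be a directed graph on $\cN$ without self-loops. We say that \eqref{sys} is an \emph{ISS network on $G$} if it satisfies the standing assumptions and Assumption~\ref{a.iss}, with $\gamma_{ij}=0$ whenever $j\to i$ is not an edge.

\begin{theorem}\label{t.ring}
Let $G$ be strongly connected. The following are equivalent.
\begin{description}
\item{(a)} Every ISS network on $G$ which satisfies Assumption~\ref{a.nom} has a stabilizing decentralized scheme.
\item{(b)} $G$ is a directed cycle.
\end{description}
If (b) holds, every such network satisfies {\rm(H2)}.
\end{theorem}
\begin{proof}
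Let $G$ be a directed cycle and $p\in\cN$. Number the nodes along the cycle so that $p=1$, and put $\sigma_1=\varphi=\mathrm{id}$. For $i\ge2$ the left side of \eqref{row} involves only $\sigma_{i-1}$ and $\varphi$, and it is continuous in $r$. So we can choose $\sigma_2,\dots,\sigma_N\in\K_\infty$ in turn such that these rows hold for $r\ge1$. Corollary~\ref{c.sg}(ii) gives (H2) and (a).

Now suppose that $G$ is not a directed cycle. Then it contains a cycle which misses a node, because a cycle through all nodes and one more edge produce a shorter cycle. By strong connectivity some edge enters this cycle from outside. Label the cycle $1\to2\to\dots\to q\to1$ and the edge $p\to1$, with $p>q$. Consider scalar systems with $g_1(x)=x_p$ and
\begin{align*}
\dot x_1&=-x_1-x_1^3+x_q^3\,(1+u_1-x_p),\\
\dot x_i&=-x_i-x_i^3+x_{i-1}^3\quad(2\le i\le q),\qquad\qquad \dot x_i=-x_i\quad(i>q).
\end{align*}
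Here $u_1-x_p=e_p$. With $V_i=|x_i|^3$ we have $|x_q^3(1+e_p)|\le V_q+V_q^2+e_p^2$. So Assumption~\ref{a.iss} holds with $\mu_i$ the sum, the gain $s+s^2$ on the edges of the cycle, $\eta_{1p}(s)=s^2$, and all other gains zero. For $e=0$ the inequality $2x_i^3x_j^3\le x_i^6+x_j^6$ gives $\frac d{dt}\sum x_i^4\le-4\sum x_i^4$. So Assumption~\ref{a.nom} holds.

Suppose that a decentralized scheme is Zeno-free. Let $t_0=0$ and $x_p(0)=1$. Then $x_p(t)=\E^{-t}$ whatever the other initial values are. Hence there is $t_1>0$, independent of those values, such that system $p$ does not broadcast in $(0,2t_1]$. On this interval $e_p=1-\E^{-t}\ge0$. The first $q$ equations are then cooperative, so by Kamke's comparison theorem \cite{walter} their solution stays above every subsolution that starts below it.

Start with $x_1(0)=\dots=x_q(0)=z_0>0$. The vector with all entries $z_0\E^{-t}$ is a subsolution, so $x_i(t_1)\ge z_0\E^{-t_1}$ for $i\le q$. Define $b>1$ by $b^{3q}=1+e_p(t_1)$, and put $y_i=b^{q-i}z$, where
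\[
\dot z=-z+(b^3-1)z^3,\qquad z(t_1)=b^{-q}z_0\E^{-t_1}.
\]
For $t\in[t_1,2t_1]$ and $1\le i\le q$, the right side of the $i$th equation evaluated at $y$ is at least $-y_i+(b^3-1)y_i^3\ge\dot y_i$. Thus $x_i\ge y_i$. For large $z_0$ the function $z$ blows up before $2t_1$. This contradicts the existence of the solution for all times, so (a) fails.
\end{proof}

\section{Nonlinear examples}\label{s.ex}
All subsystems in this section are scalar.

\begin{example}[A loop that is not forward complete]\label{e.ring}
With indices modulo $N$, let
\[
\dot x_i=x_i+2u_i-x_i^3+x_{i-1}^3(1-x_i-u_i),\qquad u_i=-(x_i+e_i).
\]
The closed loop is $\dot x_i=-x_i-2e_i-x_i^3+x_{i-1}^3(1+e_i)$. As in the last proof, Assumption~\ref{a.nom} follows from the function $\sum x_i^4$. Assumption~\ref{a.iss} holds with $V_i=|x_i|^3$, $\mu_i$ the sum, $\gamma_{i,i-1}(s)=s+s^2$ and $\eta_{ii}(s)=s^2+64s^3$. By Theorem~\ref{t.ring}, (H2) holds.

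If all errors equal a constant $\eps>0$, the solutions with $x_1=\dots=x_N=z$ satisfy $\dot z=-z+\eps(z^3-2)$. For large $z(0)$ they escape in finite time, however small $\eps$ is. So the loop is neither ISS nor integral ISS, and by Lemma~\ref{l.rows} the small-gain assumption of \cite{dsw} fails for every choice of gains.

The rule $\chi_i(|e_i|)\ge V_i(x_i)$ of \cite[Theorem~3]{dsw} itself fails, for any $\chi_i\in\K_\infty$ and radially unbounded $V_i$. Start with $x_i(0)=z_0\ge3$ for all $i$. Until the first event $\dot z=-z+(z_0-z)(z^3-2)$. The right side is negative at $z_0$ and positive at $z_0-1$, so $z$ stays in $[z_0-1,z_0]$. For large $z_0$ no event ever occurs, and the state does not converge to zero.

In contrast, \eqref{trig} is stabilizing with $\theta(s)=\E^{-s}$. Since $(2+s^3)\E^{-s}\le4$, the bound \eqref{bound} gives, for an index with $|x_i|=|x|>0$,
\[
\tfrac d{dt}|x_i|\le-|x_i|+(2+|x_i|^3)|e_i|\le-|x|+4\E^{-t}.
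\]
Hence $|x(t)|\le\E^{-(t-t_0)}\big(|x(t_0)|+4(t-t_0)\E^{-t_0}\big)$. This implies \eqref{est}, so Theorem~\ref{t.etc} applies.
\end{example}

\begin{example}[The memory is needed]\label{e.mem}
We show that $m_i(t)$ cannot be replaced by $\|x_i(t)\|$ in Theorem~\ref{t.main}. Let $N=2$, $g_1(x)=g_2(x)=x_1$, and
\begin{align*}
\dot x_1&=-x_1+(x_1^2+x_2^2)\big(-x_2+(u_1-x_1)^2x_1\big),\\
\dot x_2&=-x_2+(x_1^2+x_2^2)\big(x_1+(u_2-x_1)^2x_2\big).
\end{align*}
In polar coordinates, $\dot\phi=\rho^2$ and $\dot\rho=-\rho+e_1^2\rho^3$. So Assumption~\ref{a.nom} holds. Take $\eps_k=1$ and a hidden motion with some $\ell_p<\infty$. It satisfies $\dot\phi=\rho^2$ and $d\ln\rho/d\phi\le1$. While $\rho>2\ell_p$, the angle is confined to an arc of length $\pi/3$. Such an excursion lasts less than one unit of time and increases $\rho$ by a factor of at most $\E^{\pi/3}<3$. Thus $\rho\le\max\{3\rho(0),6\ell_p\}$ always, and $\rho\le6\ell_p$ for $t\ge1$. So (H2) holds.

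Let $\theta$ be any threshold function and $\eps=\min\{1,\theta(2)\}$. Start at $\phi=0$, and let $\rho_j$ be the radius at $\phi=j\pi$. During the next half turn, put $e_1=\eps$ when $|\phi-(j+\frac12)\pi|\le\E^{-\pi}/\rho_j$, and $e_1=0$ otherwise. Put $e_2=0$. We have $d(\rho^2)/d\phi=-2+2e_1^2\rho^2$. If $\rho_j\ge3$, it follows that $\rho_j/2\le\rho\le\E^\pi\rho_j$ during this half turn. Hence $|x_1|\le1$ whenever $e_1\neq0$, and
\[
\rho_{j+1}^2\ge\rho_j^2-2\pi+\eps^2\E^{-\pi}\rho_j.
\]
For large $\rho_0$ we get $\rho_j\ge\rho_0+jd$ with $d=\eps^2\E^{-\pi}/3$. The half turns together last at most $\sum_j4\pi(\rho_0+jd)^{-2}$, which is less than $1$ for large $\rho_0$. So the trajectory escapes before time $1$, although $|e_i(t)|\le\theta(t+|x_i(t)|)$ throughout.
\end{example}

\begin{example}[Continuity of $g$ at the origin is needed]\label{e.disc}
Let $\psi(s)=\min\{1,\max\{0,1-s\}\}$. Consider $\dot x_1=u_1$, $\dot x_2=-x_2$ with
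\[
g_1(x)=-x_1+\psi(x_1/|x_2|)\quad(x_2\ne0),\qquad g_1(x)=-x_1\quad(x_2=0).
\]
This feedback is locally bounded. It is continuous and nonincreasing in $x_1$, so forward solutions exist and are unique for bounded measurable errors. If $|x_1|\ge3\max\{|x_2|,|e_1|,|e_2|\}$, then $x_1g_1(x+e)\le-\frac23x_1^2$, because the term with $\psi$ vanishes for $x_1>0$ and is nonnegative for $x_1<0$. So Assumption~\ref{a.iss} holds with $V_i=x_i^2$, $\mu_i=\max$, $\gamma_{12}(s)=9s$, $\gamma_{21}(s)=s/20$, $\eta_{1j}(s)=9s^2$ and $\eta_{2j}=0$. Both rows \eqref{row} hold with $\sigma(r)=(10r,r)$ and $\varphi(r)=\sqrt r$. Thus Assumptions~1 and~2 of \cite{dsw} are satisfied.

Take any decentralized Zeno-free scheme and $x(0)=(0,a)$ with $a\ne0$. Then $\hat x_2$ never vanishes. So $u_1=1$ and $x_1(t)=t$ up to the first broadcast of system~1 after time $0$. The time $t_1\in(0,\infty]$ of this broadcast does not depend on $a$. Hence $x_1$ reaches $\min\{t_1,1\}$ from arbitrarily small initial states, and the origin is unstable.
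\end{example}

\section{On distributed event-triggered control with a dwell time}\label{s.dwell}
Under \eqref{trig} the inter-event times may tend to zero as $t\to\infty$. In this section we use (H2) to remove the dependence of the thresholds on time.

\subsection{Practical stabilization}
\begin{theorem}\label{t.prac}
Under the standing assumptions the following are equivalent.
\begin{description}
\item{(a)} Assumption~\ref{a.nom} and {\rm(H2)} hold.
\item{(b)} For each $\nu>0$ there are a threshold function $\theta$ and $\beta\in\KL$ such that every trajectory with $\|e_i(t)\|\le\theta(m_i(t))$ for all $t$ and $i$ satisfies
\begin{equation}\label{prac}
|x(t)|\le\beta(|x(0)|,t)+\nu.
\end{equation}
\end{description}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Fix a margin sequence as in (H2). For $k\in\N$ put
\begin{gather*}
\bar\beta_k=\max_{\ell\in\Lambda_k}\beta_\ell,\qquad \bar c_k=1+\max_{\ell\in\Lambda_k}c_\ell,\\
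\kappa_k(r)=\bar\beta_k(r,0)+\bar c_k,\qquad P_k=\kappa_k^{Nk+1}(k+\bar c_k),
\end{gather*}
where the exponent denotes iteration. Then $\kappa_k(r)\ge r$ and $P_k\le P_{k+1}$. By Lemma~\ref{l.inf} there is $\delta_k>0$ such that all $(\ell,\delta_k)$-trajectories with $\ell\in\Lambda_k$ and $|x(0)|\le P_{k+1}$ satisfy
\begin{equation}\label{phaseest}
|x(t)|\le\bar\beta_k(|x(0)|,t)+\bar c_k.
\end{equation}
Put $\delta_0=\Delta(P_1,\nu)$, and choose $\theta$ with $\theta(k)\le\min\{\delta_k,\eps_{k+1}\}$ for all $k\in\N_0$. Choose $d_k>0$ with $\bar\beta_k(P_{k+1},d_k)\le1$, and put $D_k=(Nk+2)d_k$. We claim that a trajectory as in (b) has the following properties for all $k\in\N$ and $s\ge0$.
\begin{description}
\item{(A)} If $|x(s)|\le k+\bar c_k$, then $|x(t)|\le P_k$ for $t\ge s$.
\item{(B)} If $|x(t)|\le P_{k+1}$ for $t\ge s$, then $|x(t)|\le P_k$ for $t\ge s+D_k$.
\end{description}
By Lemma~\ref{l.phase} there are at most $Nk+1$ phases after $s$. By induction and \eqref{phaseest}, under the hypothesis of (A) we have $|x|\le\kappa_k^p(k+\bar c_k)\le P_k$ on the $p$th of them. This proves (A). For (B) we may assume that the trajectory is defined on $[s,s+D_k]$. Some phase meets this interval in an interval longer than $d_k$. By \eqref{phaseest} it contains a time at which $|x|\le1+\bar c_k$, and (A) applies from that time on.

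Now let $|x(0)|\le k$. By (A), $|x|\le P_k$ at all times. By (B), used for $k-1,\dots,1$, we have $|x|\le P_1$ from the time $S_k=D_1+\dots+D_{k-1}$ on. Since $|e|\le\theta(0)\le\Delta(P_1,\nu)$, \eqref{nomrob} gives
\[
|x(t)|\le\beta_0(|x(S_k)|,t-S_k)+\nu\qquad\text{for } t\ge S_k.
\]
Here $S_1=0$. So the supremum of $\max\{|x(t)|-\nu,0\}$ over $|x(0)|\le r$ and $t\ge\tau$ satisfies the hypotheses of Lemma~\ref{l.kl}, and \eqref{prac} follows.

(b)$\Rightarrow$(a). Fix $\nu$ and take $\eps_k=\theta(k+1)/2$. As in the proof of Theorem~\ref{t.main}, the approximations of a hidden motion on a compact interval eventually satisfy $\|e_i\|\le\theta(m_i)$. So all hidden motions satisfy \eqref{prac}, which gives (H2). In particular, the nominal solutions satisfy an estimate \eqref{prac} for every $\nu>0$. By Lemma~\ref{l.kl} this gives Assumption~\ref{a.nom}.
\end{proof}

\subsection{Exponential stabilization}
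Near the origin we add the relative threshold with a timer from \cite{tc}. Let $\tau_i$ be the time since the last broadcast of system $i$. For $h>0$ consider
\begin{equation}\label{trig2}
T_i=\max\Big\{\|e_i\|-\theta(m_i),\ \min\{\tau_i-h,\ \|e_i\|-h\|x_i\|\}\Big\},\qquad i\in\cN.
\end{equation}
This scheme is decentralized and does not use absolute time, so we take $t_0=0$.

\begin{theorem}\label{t.exp}
Let the standing assumptions, Assumption~\ref{a.nom} and {\rm(H2)} hold. Suppose that $F$ is Lipschitz near $(0,0)$ and that the origin is locally exponentially stable for $\dot z=F(z,0)$. Then there are a threshold function $\theta$ and $h,\lambda>0$ such that \eqref{trig2} is stabilizing and has the following properties.
\begin{description}
\item{(i)} For each $r>0$ there are $K_r,h_r>0$ such that, if $|x(0)|\le r$, then $|x(t)|\le K_r\E^{-\lambda t}|x(0)|$ and the broadcasts of each system are at least $h_r$ apart.
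\item{(ii)} Along each solution, the broadcasts of each system are eventually at least $h$ apart.
\end{description}
\end{theorem}
\begin{proof}
Choose $\rho,L,b>0$ and $C\ge1$ such that
\[
|F(x,e)-F(z,0)|\le L(|x-z|+|e|)\qquad\text{for }|x|,|z|,|e|\le\rho,
\]
and such that $|z(t)|\le C\E^{-bt}|z(0)|$ for solutions of $\dot z=F(z,0)$ with $|z(0)|\le\rho/C$. Choose $T>1$ with $C\E^{-b(T-1)}\le1/4$. Choose $h\in(0,1]$ with
\[
q:=h(1+L)\le\E^{-LT}/(8C).
\]
Take $\theta$ and $\beta$ from Theorem~\ref{t.prac} with $\nu=\rho/(2C)$, and replace $\theta$ by $\min\{\theta,\rho\}$.

Let $|x(0)|\le r$. The scheme ensures $\|e_i\|\le\theta(m_i)\le\rho$. So \eqref{prac} holds, $|x|\le B:=\beta(r,0)+\nu$, and $|\dot x|\le M$ for some $M>0$ depending only on $r$. At a broadcast either $\tau_i\ge h$ or $\|e_i\|\ge\theta(B)$. Hence we can take $h_r=\min\{h,\theta(B)/M\}$, and the scheme is Zeno-free.

Put $w=|x|+|e|$, and let $W(t)$ be the supremum of $w$ over $[t-1,t]\cap\R_+$. Call $s\ge0$ \emph{good} if $|x|\le\rho/C$ on $[s-1,\infty)\cap\R_+$. On that set $|\dot x|\le Lw$. Let $s$ be good and $t\ge s$. For each $i$, either $\|e_i(t)\|\le h\|x_i(t)\|$, or $\tau_i(t)<h$ and so $\|e_i(t)\|\le hLW(t)$. In both cases $\|e_i(t)\|\le qW(t)$.

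Let $\overline W=\sup_{[s,s+T]}W$, and let $z$ solve $\dot z=F(z,0)$ with $z(s)=x(s)$. Gronwall's inequality gives $|x-z|\le(\E^{LT}-1)q\overline W$ on $[s,s+T]$. Therefore
\[
w(t)\le C\E^{-b(t-s)}W(s)+\overline W/(8C),\qquad s\le t\le s+T.
\]
This gives first $\overline W\le2CW(s)$, and then $W(s+T)\le W(s)/2$. As $s+T$ is also good, we obtain
\[
w(t)\le4C\,W(s)\,\E^{-\lambda(t-s)}\quad\text{for }t\ge s,\qquad\lambda=(\ln2)/T.
\]
If $\beta(|x(0)|,0)\le\nu$, then $s=0$ is good and $W(0)=|x(0)|$. The other initial states with $|x(0)|\le r$ are bounded away from zero. By \eqref{prac} they have a common good time, and $w\le B+\rho$. This proves (i), and by Lemma~\ref{l.kl} the scheme is stabilizing. Finally, $w\to0$, so eventually $|\dot x|\le\theta(B)/h$. This proves (ii).
\end{proof}

Theorem~\ref{t.exp} applies to Examples~\ref{e.ring} and~\ref{e.mem}. The last example shows that (H2) cannot be replaced by (H1) in it. So under the hypotheses of Theorem~\ref{t.etc}, no decentralized scheme can guarantee a minimum inter-event time in general.

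\begin{example}\label{e.rate}
Let $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$, $g_1(x)=x_2$, and
\[
\dot x_1=-x_1+4x_1\operatorname{sat}\big(x_1(u_1-x_2)\big),\qquad\dot x_2=-x_2.
\]
The map $F$ is locally Lipschitz and the nominal loop is $\dot x=-x$. Since $|F(x,e)|\le5|x|$, (H1) holds. Take any decentralized Zeno-free scheme and $x_2(0)=1$. The broadcast times $0=s_0<s_1<\dots$ of system~2 do not depend on $x_1(0)$. Suppose that they are at least $h>0$ apart, and put $s_{j+1}=\infty$ if $s_j$ is the last one.

On $[s_j,s_{j+1})$ we have $e_2=\E^{-s_j}-\E^{-t}\ge(t-s_j)\E^{-t}$. So for $x_1(0)>0$ the function $y=x_1\E^{-t}$ satisfies
\[
\dot y\ge\big(-2+4\operatorname{sat}((t-s_j)y)\big)\,y.
\]
Let $y(s_j)\ge2\E^h/h$. Up to the time $s_j+h/2$ we have $y\ge\E^{-h}y(s_j)\ge2/h$. From then until $s_{j+1}$ we have $(t-s_j)y\ge1$ and $\dot y\ge2y$. Thus $y(s_{j+1})\ge y(s_j)$ if $s_{j+1}<\infty$. By induction, $x_1(0)\ge2\E^h/h$ implies $x_1(t)\ge2\E^t/h$ for all $t$. Hence, under every stabilizing decentralized scheme, system~2 has arbitrarily short inter-event times along each solution with $x_2(0)=1$.
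\end{example}

\section{Conclusion}
For plants that are locally Lipschitz in the state and locally bounded feedbacks that are continuous at the origin, we characterized when global stability can be guaranteed by local error bounds which stay away from zero while time and the local state are bounded. Apart from nominal stability, the only obstruction is a finite escape that is hidden from the systems which make errors. When there is none, a clock and one stored number per system suffice for Zeno-free uniform global asymptotic stabilization. In general the threshold function is obtained by compactness and may decay very fast. Its computation from Lyapunov functions, and the effects of delays and measurement noise, are not treated here.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{l.limit}}
\begin{proof}
Suppose that the trajectories $(x^k,e^k)$ exist. They are uniformly bounded, so the $x^k$ and $x$ have a common Lipschitz constant. Let $x$ be differentiable at $t\in(0,T)$, and let $\delta,\zeta>0$. For all $s$ near $t$ and all large $k$, the vector $e'=x^k(s)+e^k(s)-x(t)$ lies in $E(a,\delta)$. Also $\|F(x^k(s),e^k(s))-F(x(t),e')\|\le\zeta$, because both terms contain the same value of $g$. By averaging, the difference quotients of $x^k$ near $t$ lie within $\zeta$ of $\cco F(x(t),E(a,\delta))$. The same then holds for those of $x$, and for $\dot x(t)$. As $\zeta$ and $\delta$ are arbitrary, $\dot x(t)\in\cF_a(x(t))$.

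For the converse we use the extremal aiming method of \cite{ks}. Let $x$ solve the inclusion. Let $X$ be the closed Euclidean ball about $0$ of radius $\max\|x\|+2$. Let $Y$ be a compact set containing $g(x(s)+e)$ for all $s\in[0,T]$ and $e\in E(a,1)$. On $X\times Y$, let $M$ be a bound for $\|f\|$ and $L$ a Lipschitz constant with respect to the state. Then $\|\dot x\|\le M$. Fix $\delta\in(0,1]$ and a uniform grid on $[0,T]$ with step $h$ such that $Mh\le\delta/2$.

Let $s<T$ be a grid point, $t\in[s,s+h]$ and $e\in E(a,\delta/2)$. Then $x(t)+e=x(s)+e'$ with $e'\in E(a,\delta)$, and $\|F(x(t),e)-F(x(s),e')\|\le LMh$. Hence $v=(x(s+h)-x(s))/h$ lies within $LMh$ of $\cco F(x(s),E(a,\delta))$.

We construct a function $y$ with $y(0)=x(0)$ step by step. Suppose that it is defined on $[0,s]$ and that $p=y(s)-x(s)$ satisfies $\|p\|\le1$. By the previous paragraph there is $e'\in E(a,\delta)$ with
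\[
\langle p,F(x(s),e')-v\rangle\le(LM+1)h.
\]
Continue $y$ to $[s,s+h]$ by $\dot y=f(y,g(x(s)+e'))$. Then $y$ stays in $X$, and $\|\dot y-F(x(s),e')\|\le L(\|p\|+Mh)$. The vector $p^+=y(s+h)-x(s+h)$ satisfies $\|p^+-p\|\le2Mh$, and therefore
\[
\|p^+\|^2\le\|p\|^2+2\langle p,p^+-p\rangle+4M^2h^2\le(1+2Lh)\|p\|^2+Ch^2
\]
with $C=4LM+4M^2+2$. Thus $\|p\|^2\le CT\E^{2LT}h$ at each grid point. For small $h$ this is at most $1$, so the construction reaches $T$. For small $h$ we also have $\|p\|+2Mh\le\delta$. Then $\|y-x\|\le\delta$ on $[0,T]$, and $y$ is a trajectory whose error $x(s)+e'-y(t)$ lies in $E(a,2\delta)$. Now let $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{l.finite}}
\begin{proof}
Suppose not. Then for each $k\in\N$ there is an $(\ell,1/k)$-trajectory with $|x^k(0)|\le R$ such that $|x^k|$ exceeds $R+k$ at some time in $[0,T]$. For $j\le k$ let $t^k_j$ be the first time at which $|x^k|=R+j$. Let $M_j>0$ bound $|F|$ for $|x|\le R+j$ and $e\in E(\eps(\ell),1)$. Then $t^k_{j+1}-t^k_j\ge1/M_{j+1}$ for $j<k$.

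Along a diagonal subsequence, $t^k_j\to t_j\le T$ for every $j$, and $t_j<t_{j+1}$. For large $k$ we have $t_j<t^k_{j+1}$, so on $[0,t_j]$ the function $x^k$ is defined, bounded by $R+j+1$ and $M_{j+1}$-Lipschitz. By the Arzel\`a--Ascoli theorem, a further diagonal subsequence converges to a function $x$ uniformly on each $[0,t_j]$. By Lemma~\ref{l.limit}, $x$ is an $\ell$-hidden motion on the bounded interval $[0,\sup_jt_j)$. Since $|x(t_j)|=R+j$ for all $j$, this contradicts (H1).
\end{proof}

\subsection{Proof of Lemma~\ref{l.inf}}
\begin{proof}
We may assume $R\ge c+\nu$. Choose $T>0$ with $\beta(R,T)\le\nu/2$. We claim that for some $\delta>0$ all $(\ell,\delta)$-trajectories with $|x(0)|\le R$ satisfy
\begin{equation}\label{claim}
|x(t)|<\beta(|x(0)|,t)+c+\nu/2\qquad\text{for }t\le2T.
\end{equation}
Otherwise there are $(\ell,1/k)$-trajectories with $|x^k(0)|\le R$ and first times $t_k\le2T$ at which the two sides are equal. On $[0,t_k]$ the $x^k$ are uniformly bounded and have a common Lipschitz constant. Extend them from $[0,t_k]$ to $[0,2T]$ as constants. Along a subsequence, $t_k\to t^*$ and $x^k\to x$ uniformly. Then
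\[
|x(t^*)|=\beta(|x(0)|,t^*)+c+\nu/2,
\]
which forces $t^*>0$. By Lemma~\ref{l.limit}, $x$ is an $\ell$-hidden motion on $[0,t^*)$. Letting $t\nearrow t^*$ in the assumed estimate gives a contradiction. This proves the claim.

By \eqref{claim}, $|x|\le c+\nu\le R$ on $[T,2T]$. Applying \eqref{claim} again from the initial times $T,2T,\dots$ gives $|x(t)|\le c+\nu$ for all $t\ge T$. Together with \eqref{claim} on $[0,T]$, this is the assertion.
\end{proof}

\end{document}
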